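# Oblivious near-optimal sampling on convex bodies for all signal classes invariant under rigid motions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a multidimensional signal can be sampled efficiently before its model is known. Xu and Gu (2023) showed that this is possible for signals with a Fourier prior on polyhedra with few vertices. They asked whether it is possible on general regions without samples outside the region, and whether the samples can be fixed in advance.

We show that symmetry of the model is enough. Fix a dimension $d\ge2$ and a region that is a convex body or has $C^{1,1}$ boundary. We construct one random design of $O(n\log^{3d+6}n)$ points inside the region. For *every* signal class invariant under rigid motions, least squares on this design attains the Kolmogorov $n$-width of the class in mean square, up to a constant factor. Moreover, a single realization serves all such classes of continuous signals simultaneously, with worst-case error bounded by a tail sum of the widths.

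For rotation-invariant Fourier priors this answers both questions affirmatively, and gives one point set that is near-optimal for kriging with every continuous isotropic covariance. All constants depend on the region. The sampling density is a regularized Gauss curvature divided by the distance to the boundary.

## 1 INTRODUCTION

Sensors usually have to be placed before a model of the signal has been fitted. A sampling strategy is called *oblivious* if it depends on the region $\Omega\subset\mathbb R^d$ and on the sample budget, but not on the model. Avron et al. (2019) found a near-optimal oblivious strategy on an interval for signals

$$f(x)=(\mathcal F\alpha)(x)=\int\alpha(\xi)e^{i\langle\xi,x\rangle}\,d\mu(\xi),\tag{1}$$

where the probability measure $\mu$ is a prior on the power spectrum.

Xu and Gu (2023) showed that in higher dimensions the shape of $\Omega$ matters. For a prior of effective dimension $s$, they use $\tilde O(s)$ random samples on polyhedra with few vertices. On a general convex body they need either about $s^{5d+1}$ samples or samples outside the body. They conclude by asking whether outside samples can be avoided, and whether the strategy can be made deterministic.

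We study these questions for models with no preferred position or orientation. We assume only that the class of admissible signals is closed under translations and rotations. This includes (1) for every rotation-invariant $\mu$, such as a wave of any frequency arriving from an unknown direction. It also includes isotropic Sobolev, Besov and bounded-variation balls, and spaces of polynomials. For $d\ge2$, on every convex body and every $C^{1,1}$ region, we prove the following.

- One random design of $\tilde O(n)$ inside points attains, in mean square and up to a constant, the Kolmogorov width $d_n$ of every invariant class. No linear method of rank $n$ has worst-case error below $d_n$. No decay or summability of the widths is required.
- One fixed design of that size works for all invariant classes of continuous signals at once, with a tail sum of the widths in place of $d_n$. If computation is unrestricted, the reconstruction need not know the class either.
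- For all rotation-invariant priors of effective dimension at most $s$, one fixed set of $\tilde O(s)$ inside points gives accurate reconstruction by ridge regression.

We make no new claim about priors that are not rotation-invariant. The dimension and the region are fixed, and constants depend on them. The fixed design is obtained from a random draw, and we do not give an efficient test that certifies it.

### 1.1 Related Works

When the points may depend on the class, the power of sampling is well understood. Random points attain the Kolmogorov width (Cohen and Migliorati, 2017; Cohen and Dolbeault, 2022). Fixed points attain tail sums of the widths (Krieg and Ullrich, 2021; Dolbeault et al., 2023; Chkifa et al., 2026). We obtain guarantees of these two kinds with points that do not depend on the class, at the cost of logarithmic oversampling.

Model-independent designs are known for particular families. Examples are Sobolev classes (Krieg et al., 2022; Adcock and Gupta, 2026), Matérn kernels (Tuo and Wang, 2020), and polynomials on convex bodies (Dai and Prymak, 2024). Wave fields are a different kind of example, since their spectra lie on spheres and they can be sampled far below the Nyquist density. Chardon et al. (2014) proved near-linear bounds for them on the disc and the ball, with constants depending on the wavenumber. On the square they observed numerically that extra samples near the corners help.

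Several of our tools have precedents. Reproducing filters for shift-invariant models appear in Juditsky and Nemirovski (2009). Our curvature estimate is an anisotropic relative of the rolling-ball estimate of Schütt and Werner (1990). Its proof uses the logarithmic Laplace transform, as in Klartag (2006). The passage to a fixed design follows the restricted isometry arguments of Rudelson and Vershynin (2008) and Liu (2011).

**Comparison with Xu and Gu (2023).** Following Avron et al. (2019), they bound the leverage at a point by translating a typical point of a smaller region onto it. Near a curved boundary there is little room to translate, and the bound loses a power of $s$. We keep this comparison idea, but roll a curved slab instead. This charges each boundary point for its curvature, and the total curvature is controlled for every convex body. Two further steps are needed: a filter that replaces the Hilbert space structure of (1), and an entropy bound that holds for all classes together.

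### 1.2 Basic Notations

We write $\|f\|_A^2=\int_A|f|^2$, $\|\alpha\|_\mu^2=\int|\alpha|^2d\mu$, $e_\xi(x)=e^{i\langle\xi,x\rangle}$ and $\hat\phi(\xi)=\int\phi\,e_{-\xi}$. Balls $B(a,t)$ are closed, $B_t=B(0,t)$, and $Q=[0,1]^d$. After scaling, $|\Omega|=1$. We fix $R\ge\sqrt d$ with $\Omega\subset B_R$.

A *rigid motion* is a map $x\mapsto Ox+a$ with $O\in SO(d)$. Rigid motions carry the measure $d\gamma=da\,dO$, where $dO$ is the Haar probability measure. Positive constants $C,c$ depend only on $\Omega$ and may change from line to line. The notation $\tilde O$ hides such constants and powers of a logarithm.

## 2 BACKGROUNDS

### 2.1 Invariant Classes

**Definition 2.1.** A nonempty set $\mathcal K$ of locally square-integrable functions on $\mathbb R^d$ is *invariant* if $f\circ\gamma\in\mathcal K$ for all $f\in\mathcal K$ and all rigid motions $\gamma$. Its Kolmogorov width and its tail width are

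$$d_n(\mathcal K)=\inf_{\substack{W\subset L^2(\Omega)\\ \dim W\le n}}\ \sup_{f\in\mathcal K}\ \inf_{w\in W}\|f-w\|_\Omega,\qquad \sigma_n(\mathcal K)=\sum_{j\ge0}2^{j/2}d_{2^jn}(\mathcal K).$$

If $d_n=O(n^{-\tau})$ with $\tau>1/2$, then $\sigma_n=O(n^{-\tau})$ as well.

A measure is *isotropic* if it is rotation-invariant. For an isotropic prior $\mu$, the class $\{\mathcal F\alpha:\|\alpha\|_\mu\le1\}$ is invariant. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathcal F\mathcal F^*$ on $L^2(\Omega)$. This class has $d_n^2=\lambda_{n+1}$, and the *effective dimension* of the prior is

$$s_{\mu,\Omega,\epsilon}=\sum_j\frac{\lambda_j}{\lambda_j+\epsilon}.$$

### 2.2 Admissible Regions

**Definition 2.2.** A nonempty compact set $\Omega$ is *admissible* if, for some $\Lambda\ge1$ and $0<r\le1$, it is covered by finitely many balls $B(a,r)$, called *charts*, with the following property. In suitable orthonormal coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$,

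$$\Omega\cap B(a,2r)=\{z\ge\varphi(y)\}\cap B(a,2r),\qquad\varphi=u-v,$$

where $u$ and $v$ are convex and $\Lambda$-Lipschitz on $\mathbb R^{d-1}$.

Every convex body is admissible, with $v=0$. So is every compact region with $C^{1,1}$ boundary, because $\varphi+C|y|^2$ is locally convex. Each point of an admissible region is the vertex of a truncated cone of fixed shape contained in the region.

### 2.3 Reconstruction via Least Squares

A *design* $X$ consists of points $x_1,\dots,x_k\in\Omega$ and weights $w_i>0$. We put $\|f\|_X^2=\sum_iw_i|f(x_i)|^2$. We observe $\tilde f=f+\zeta$ at the design points, where the noise $\zeta$ is arbitrary. For a finite-dimensional space $V$, the least squares estimate is

$$f^\star=\operatorname*{arg\,min}_{v\in V}\|v-\tilde f\|_X.\tag{2}$$

For a prior $\mu$ we also use ridge regression, as Xu and Gu do:

$$f^\star=\mathcal F\alpha^\star,\qquad\alpha^\star=\operatorname*{arg\,min}_{\alpha'}\ \|\mathcal F\alpha'-\tilde f\|_X^2+\epsilon\|\alpha'\|_\mu^2.\tag{3}$$

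## 3 SAMPLING ON ADMISSIBLE REGIONS

From now on, $d\ge2$ and $\Omega$ is admissible.

**Theorem 3.1 (Oblivious sampling of invariant classes).** *For every $n\ge2$ there are a random design of $k\le Cn\log^{3d+6}n$ i.i.d. points in $\Omega$ and an event of probability at least $0.9$, both depending only on $\Omega$ and $n$, with the following property. Call the outcomes in this event* good designs of order $n$.

*For every invariant class $\mathcal K$ and every $\beta>d_n(\mathcal K)$, there is a space $V\subset C(\Omega)$ of dimension at most $Cn\log^dn$, independent of the design, such that (2) has a unique solution on every good design and:*

*(a) for each fixed $f\in\mathcal K$ and $\zeta\in L^2(\Omega)$,*

$$\mathbb E\big[\|f^\star-f\|_\Omega^2\,\big|\,X\text{ is good}\big]\le C\beta^2+C\|\zeta\|_\Omega^2;$$

*(b) on every good design, for all continuous $f\in\mathcal K$ and all $\zeta$,*

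$$\|f^\star-f\|_\Omega\le C\big(\beta+\sigma_n(\mathcal K)+\|\zeta\|_X\big).$$

For Fourier priors, the same fixed designs meet the benchmark of Xu and Gu. The noise is now measured at the sample points, as it must be for any fixed design.

**Theorem 3.2 (One design for all isotropic priors).** *Let $X$ be a good design of order $n$. For every isotropic prior $\mu$, every $\epsilon>0$ with $s_{\mu,\Omega,\epsilon}\le n/2$, every $f=\mathcal F\alpha$ and every $\zeta$, the estimate (3) satisfies*

$$\|f^\star-f\|_\Omega^2\le C\epsilon\|\alpha\|_\mu^2+C\|\zeta\|_X^2.$$

Consider next a centered random field with spectral measure $\mu$. Let $\mathrm{IMSE}_\mu(Y)$ be the mean squared error, integrated over $\Omega$, of its best linear predictor from noiseless values on a finite set $Y$.

**Corollary 3.1 (Kriging).** *If $X$ is a good design of order $4n$, then*

$$\mathrm{IMSE}_\mu(X)\le C\,\mathrm{IMSE}_\mu(Y)$$

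*for every isotropic prior $\mu$ and every set $Y\subset\mathbb R^d$ of $n$ points.*

Every function generates an invariant class, namely its orbit under rigid motions. Write $\sigma_n(f)$ for the tail width of this orbit.

**Corollary 3.2 (Reconstruction without a model).** *A good design of order $n$ satisfies*

$$\|f\|_\Omega\le C\|f\|_X+C\sigma_n(f)\qquad\text{for every }f\in C(\mathbb R^d).\tag{4}$$

*On a good design of order $2n$, suppose that $f^\star$ minimizes $\|g-\tilde f\|_X+\sigma_n(g)$ over $g\in C(\mathbb R^d)$, up to an additive error $t$. Then, for continuous $f$,*

$$\|f^\star-f\|_\Omega\le C\big(\sigma_n(f)+\|\zeta\|_X+t\big).$$

*Remark 1.* Theorem 3.2 fails for $d=1$. Given finitely many points, Dirichlet's approximation theorem provides arbitrarily large $\xi$ for which $\sin(\xi x)$ is arbitrarily small at all of them. Yet the symmetric prior on $\{\pm\xi\}$ has effective dimension at most $2$. Applied to one coordinate, the same example shows that rotation invariance cannot simply be dropped from Theorem 3.2 when $d\ge2$.

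## 4 CONSTRUCTING THE DESIGN

This section gives the design and the lemmas behind it. The proofs are in the appendices. We may assume that $n$ exceeds a constant depending on $\Omega$, since a design of larger order also serves smaller orders.

### 4.1 Reduction to Thin Classes

**Definition 4.1.** An invariant class $\mathcal G\subset C(\mathbb R^d)$ is *$(N,\eta)$-thin* if some space $W\subset C(B_R)$ of dimension at most $N$ approximates each $g\in\mathcal G$ within $\eta$, uniformly on $B_R$.

The first lemma splits any invariant class into an error of the size of its width and a very thin class.

**Lemma 4.1 (Filtering).** *There is an integer $N$ with $n\le N\le Cn\log^dn$, depending only on $\Omega$ and $n$, such that the following holds. For every invariant $\mathcal K$ and $\beta>d_n(\mathcal K)$, there is a continuous radial $\psi$, supported in $B_1$, with $0\le\hat\psi\le1$ and*

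$$\|f-\psi*f\|_{B_{R+1}}\le C\beta\qquad(f\in\mathcal K),$$

*for which $\psi*\mathcal K$ is $(N,N^{-d-9}\beta)$-thin.*

**Lemma 4.2 (Polynomial proxy).** *Let $N$ be sufficiently large. For each member $g$ of an $(N,\eta)$-thin class, there is a polynomial $q$ of degree at most $D=N^{d+3}$ with*

$$\sup_{B_R}|g-q|\le e^{-N}\|g\|_\Omega+N^{d+4}\eta.$$

The degree $D$ is large, but only its logarithm will enter the sample size.

### 4.2 A Curvature Density

A convex function need not have a Hessian. The next lemma provides a substitute that gives a global upper bound and has a small total determinant.

**Lemma 4.3 (Regularized curvature).** *Let $u$ be convex and $\Lambda$-Lipschitz on $\mathbb R^{d-1}$, and let $\delta_0\le1/2$ be a power of two. There is a continuous field of symmetric matrices $I\preceq H(y)\preceq(C/\delta_0)I$ such that*

$$u(y+h)+u(y-h)-2u(y)\le\delta_0+h^{\mathsf T}H(y)h\qquad\text{for all }y,h.$$

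*The integral of $\det H$ over any unit ball is at most $C\log^{d-1}(1/\delta_0)$.*

> **Algorithm 1** CurvatureSamp
>
> **Input:** an admissible region $\Omega$ with its charts, and an order $n$.
> **Output:** a design $X$.
>
> 1. Take $N$ and $D$ from Lemmas 4.1 and 4.2. Let $\delta_0$ be the largest power of two not exceeding $D^{-2d}/N$. Compute $H$ for the function $u$ of each chart.
> 2. Write each $x\in\Omega$ as $(y,z)$ in the first chart containing it. Let $\Omega'$ be the set of points with $z-\varphi(y)\ge3\delta_0$.
> 3. For $x\in\Omega'$, round $\min\{1,(z-\varphi(y))/3\}$ down to a power of two, $\delta$. Round the eigenvalues of $8H(y)$ up to powers of two, $\kappa_1\le\dots\le\kappa_{d-1}$. Put $b(x)=\kappa_1\cdots\kappa_{d-1}/\delta$.
> 4. Let $S=\int_{\Omega'}b$ and $\rho=b/S$ on $\Omega'$. For a sufficiently large $C$, draw $k=\lceil CN\log^{2d+6}N\rceil$ independent points from $\rho$. Give them the weights $w_i=1/(k\rho(x_i))$.

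Integrating first in $z$ and then in $y$ in each chart gives

$$b\ge1,\qquad S\le C\log^dN,\qquad|\Omega\setminus\Omega'|\le C\delta_0.\tag{5}$$

In particular, $w_i\le S/k$ and $\|1\|_X^2\le S$.

The geometric core of the proof is that a short list of reproducing formulas, moved rigidly, serves all points of $\Omega'$.

**Lemma 4.4 (Templates).** *There are $J\le C\log^dN$ compact sets $\Theta_j$ and numbers $b_j$ with the following properties.*

*(i) Each $x\in\Omega'$ has a label $j=j(x)$ and a rigid motion $\gamma_x$ such that $b(x)=b_j$, $\gamma_x(0)=x$ and $\gamma_x\Theta_j\subset\Omega$.*

*(ii) For every $(N,\eta)$-thin class $\mathcal G$ and every $j$, there is $\chi_j\in L^2(\Theta_j)$ with*

$$\|\chi_j\|_{\Theta_j}^2\le CNb_j,\qquad|g(0)-\langle g,\chi_j\rangle_{\Theta_j}|\le2\sqrt N\,\eta\quad(g\in\mathcal G).$$

### 4.3 One Sample for All Classes

Only the functions $\chi_j$ depend on the class. By Lemma 4.2, they can be treated as vectors of polynomial length. This leads to the following uniform statement, whose conclusion defines the good designs.

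**Lemma 4.5 (Good designs).** *With probability at least $0.9$, the output of Algorithm 1 has both of the following properties.*

*(i) Every member $g$ of every $(N,\eta)$-thin class, for every $\eta>0$, satisfies*

$$\tfrac12\|g\|_\Omega-N^{d+8}\eta\le\|g\|_X\le2\|g\|_\Omega+2N^{d+8}\eta.$$

*(ii) For every isotropic $\sigma$-finite measure $\nu$, every radial $a\in L^2(\nu)$ and every $\alpha\in L^2(\nu)$, the function $h=\int a(\xi)\alpha(\xi)e_\xi\,d\nu(\xi)$ satisfies*

$$\|h\|_X\le2\|h\|_\Omega+6N^{-1/2}\|a\|_\nu\|\alpha\|_\nu.$$

## 5 CONCLUSION

On a convex or $C^{1,1}$ region in dimension at least two, invariance under rigid motions is enough for oblivious sampling that is near-optimal among linear methods. No samples outside the region are needed. The corners emphasized by Xu and Gu appear here as places where curvature concentrates, and a smooth boundary spreads the same budget out.

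We have not optimized the power of the logarithm or the dependence on the dimension. It would also be useful to have explicit good designs, and to know whether the result extends to all Lipschitz regions.

## References

B. Adcock and A. Gupta. Universal, sample-optimal algorithms for recovery of anisotropic functions from i.i.d. samples. arXiv:2604.07660, 2026.

H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.

G. Chardon, A. Cohen, and L. Daudet. Sampling and reconstruction of solutions to the Helmholtz equation. *Sampl. Theory Signal Image Process.*, 13, 2014.

A. Chkifa, M. Dolbeault, D. Krieg, and M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.

A. Cohen and M. Dolbeault. Optimal pointwise sampling for $L^2$ approximation. *J. Complexity*, 68, 2022.

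A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.*, 3, 2017.

F. Dai and A. Prymak. Optimal polynomial meshes exist on any multivariate convex domain. *Found. Comput. Math.*, 24, 2024.

M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 63, 2023.

O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.*, 24, 2008.

A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I. *Appl. Comput. Harmon. Anal.*, 27, 2009.

B. Klartag. On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.*, 16, 2006.

D. Krieg, E. Novak, and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.*, 91, 2022.

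D. Krieg and M. Ullrich. Function values are enough for $L_2$-approximation: Part II. *J. Complexity*, 66, 2021.

Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. *NeurIPS*, 2011. arXiv:1103.2816.

F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5, 1993.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.

C. Schütt and E. Werner. The convex floating body. *Math. Scand.*, 66, 1990.

R. Tuo and W. Wang. Kriging prediction with isotropic Matérn correlations: robustness and experimental designs. *J. Mach. Learn. Res.*, 21, 2020.

D. R. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory*, 11, 1974.

X. Xu and Y. Gu. Oblivious near-optimal sampling for multidimensional signals with Fourier constraints. *AISTATS*, PMLR 206:4532–4555, 2023.

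## A PROOFS FOR THIN CLASSES

We first record how approximation transfers between sets. Suppose that $W\subset L^2(\Omega)$ approximates an invariant class within $\beta$. Split a bounded measurable set $A$ into $M$ pieces, each contained in a translate of $\Omega$, and put a translated copy of $W$ on each piece. The resulting space $W_A$ has dimension at most $M\dim W$ and approximates the class within $\sqrt M\beta$ in $L^2(A)$. Also,

$$\operatorname{dist}_{L^2(A)}(e_\xi,W_A)^2\le M\operatorname{dist}_{L^2(\Omega)}(e_\xi,W)^2,\tag{6}$$

because translation multiplies $e_\xi$ by a unimodular constant. We use this only for $A\subset B_{3R+2}$, so $M\le C$.

### A.1 Averaging a Projection

**Lemma A.1.** *Suppose that a space $W$ of dimension at most $m$ approximates an invariant class $\mathcal K$ within $\beta$ in $L^2(Q)$. For every integer $\ell\ge1$ there is a continuous radial $\phi$, supported in $B_{1/(2\ell)}$, such that*

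$$0\le\hat\phi\le1,\qquad\|\phi\|_2^2\le\phi(0)\le Cm\ell^d,$$

$$1-\hat\phi(\xi)\le\int\operatorname{dist}_{L^2(Q)}(e_{O\xi},W)^2\,dO,\tag{7}$$

$$\|f-\phi*f\|_{B_t}\le C(1+t)^{d/2}\beta\qquad(f\in\mathcal K,\ t>0).\tag{8}$$

*If $\mathcal K$ and $W$ consist of continuous functions and the approximation is uniform on $Q$, then also $\|f-\phi*f\|_\infty\le(1+\sqrt{\phi(0)})\beta$.*

*Proof.* Cut $Q$ into $\lceil2\ell\sqrt d\rceil^d$ equal cubes. Let $P$ be the orthogonal projection onto the direct sum of the restrictions of $W$ to these cubes. Extend its kernel $K$ by zero, and put

$$\phi(x)=\iint K(v,v-Ox)\,dv\,dO.$$

This is a rotation average of a finite sum of autocorrelations. It is therefore continuous and radial, and it has the stated support. Moreover,

$$\phi(0)=\operatorname{rank}P,\qquad\hat\phi(\xi)=\int\|Pe_{O\xi}\|_Q^2\,dO.$$

Since $\|e_\xi\|_Q=1$, this gives $0\le\hat\phi\le1$ and (7). Plancherel's theorem gives $\|\phi\|_2^2\le(2\pi)^{-d}\int\hat\phi=\phi(0)$.

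For a rigid motion $\gamma$, let $r_\gamma=[(1_Q-P)(f\circ\gamma)]\circ\gamma^{-1}$. It is supported on $\gamma Q$ and has $L^2$ norm at most $\beta$. Since $\int1_{\gamma Q}(x)\,d\gamma=1$,

$$f-\phi*f=\int r_\gamma\,d\gamma,\qquad|f-\phi*f|^2\le\int|r_\gamma|^2\,d\gamma.$$

Only motions with $|\gamma(0)|\le t+\sqrt d$ contribute on $B_t$, which proves (8).

In the uniform case, $|r_\gamma(x)|\le\beta(1+K(v,v)^{1/2})$ whenever $v=\gamma^{-1}x$ is interior to one of the small cubes. On the set of motions with $x\in\gamma Q$, the point $v$ is uniform on $Q$. Integration and Cauchy–Schwarz give the last assertion. ∎

### A.2 Proof of Lemma 4.1

Choose any $W\subset L^2(\Omega)$ of dimension at most $n$ that approximates $\mathcal K$ within $\beta$. Apply Lemma A.1 to $W_Q$ with $\ell=\lceil(2d+20)\log_2n\rceil$.

Let $p(t)=\Pr[\mathrm{Bin}(2\ell,t)\ge\ell]$, a polynomial of degree at most $2\ell$ with $p(0)=0$. Markov's inequality and a union bound give

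$$1-p(t)\le2(1-t)\quad(0\le t\le1),\qquad p(t)\le(4t)^\ell\le8\cdot2^{-\ell}t\quad(0\le t\le\tfrac18).\tag{9}$$

Define $\psi$ by $\hat\psi=p(\hat\phi)$. It is continuous, radial and supported in $B_1$.

The multiplier $(1-p(\hat\phi))/(1-\hat\phi)$ is a polynomial in $\hat\phi$ and is bounded by $2$. Its convolution kernel is supported in $B_1$. Hence

$$\|f-\psi*f\|_{B_{R+1}}\le2\|f-\phi*f\|_{B_{R+2}}\le C\beta.$$

To prove thinness, write $f1_{B_{R+1}}=w+h$ with $w\in W_{B_{R+1}}$ and $\|h\|_2\le C\beta$. On $B_R$ we have $\psi*f=\psi*w+\psi*h$. The first term lies in a fixed space of continuous functions of dimension at most $Cn$.

Expand the second term in a Fourier series on the centered cube of side $T=2R+4$:

$$\psi*h=T^{-d}\sum_{\xi\in(2\pi/T)\mathbb Z^d}p(\hat\phi(\xi))\,\hat h(\xi)\,e_\xi.$$

The continuous function $\phi$ has nonnegative Fourier coefficients, so $T^{-d}\sum_\xi\hat\phi(\xi)=\phi(0)$. Thus at most $Cn\ell^d$ frequencies have $\hat\phi(\xi)>1/8$. Add their exponentials to the approximating space, whose dimension is then at most $N=\lceil Cn\ell^d\rceil$.

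By (9), Cauchy–Schwarz and Parseval, the remaining terms sum to at most $C2^{-\ell}\sqrt N\beta$ in absolute value. For large $n$ we have $N\le n^2$, so $2^{-\ell}\le N^{-d-10}$. The error is therefore at most $N^{-d-9}\beta$. ∎

### A.3 Proof of Lemma 4.2

We use the Turán–Nazarov inequality (Nazarov, 1993). If $p(t)=\sum_{l\in I}c_le^{ilt}$ for a finite set $I\subset\mathbb Z$, and $E\subset[0,2\pi]$ has positive measure, then

$$\sup|p|\le(C/|E|)^{|I|-1}\sup_E|p|.$$

Fix $t_0\in(0,1]$, and let $E$ be the subset of $[0,t_0]$ where $|p|^2$ is at most twice its mean over that interval. This gives

$$|p(\pi)|^2\le C(t_0)^{|I|}\int_0^{t_0}|p(t)|^2\,dt.\tag{10}$$

**Step 1: a growth bound.** We show that

$$\|g\|_{B_{R+1}}\le e^{CN}(\|g\|_\Omega+\eta).\tag{11}$$

Fix a ball $B(a,2r_0)\subset\Omega$. It suffices to prove the bound on each ball $B(a',r_0)$ with $|a'|\le R+1$.

Let $\gamma_t$ be rotation by the angle $t$ about $(a+a')/2$, in a two-dimensional plane chosen so that $\gamma_\pi a=a'$. Let $A$ be the ball of radius $2R+1$ about that midpoint. There is a projection $P$ on $L^2(A)$, of rank at most $CN$, that approximates the class within $C\eta$.

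Let $\Pi_l$ be the orthogonal projection onto the functions with $h\circ\gamma_t=e^{ilt}h$ for all $t$. By invariance and Parseval,

$$\sum_l\|(I-P)\Pi_lg\|_A^2=\frac1{2\pi}\int_0^{2\pi}\|(I-P)(g\circ\gamma_t)\|_A^2\,dt\le C\eta^2.$$

Since $\sum_l\|P\Pi_l\|^2\le\operatorname{tr}P$, at most $CN$ indices have $\|P\Pi_l\|^2>1/2$. Let $g_0$ be the sum of $\Pi_lg$ over these indices. Then $\|g-g_0\|_A\le C\eta$.

For a constant $t_0>0$, the balls $\gamma_tB(a,r_0)$ with $0\le t\le t_0$ lie in $B(a,2r_0)$. Apply (10) to $t\mapsto g_0(\gamma_tx)$ and integrate over $x\in B(a,r_0)$. We obtain

$$\|g_0\|_{B(a',r_0)}\le e^{CN}\|g_0\|_{B(a,2r_0)},$$

and (11) follows.

**Step 2: removing high frequencies.** Apply the uniform case of Lemma A.1 with $\ell=C_1N$, where $C_1$ is a large integer constant. For large $N$ we have $\phi(0)\le M:=N^{d+2}$.

Each convolution power $\phi^{*j}$ with $1\le j\le\ell$ is supported in $B_1$ and has $L^2$ norm at most $\sqrt M$. Telescoping gives

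$$\|g-\phi^{*\ell}*g\|_\infty\le C\ell M\eta.\tag{12}$$

By Bernstein's inequality, $\hat\phi$ is $1$-Lipschitz. It is also radial. So if $\hat\phi(\xi)>1/2$, then $\hat\phi>1/4$ on a shell of volume at least $c|\xi|^{d-1}$. Since $\int\hat\phi\le CM$ and $d\ge2$, it follows that $\hat\phi\le1/2$ outside a ball of radius $F=CM$.

Put $g_1=g1_{B_{R+1}}$. On $B_R$,

$$\phi^{*\ell}*g=(2\pi)^{-d}\int\hat\phi(\xi)^\ell\,\hat g_1(\xi)\,e_\xi\,d\xi.$$

The part with $|\xi|>F$ is at most $2^{1-\ell}\sqrt M\|g_1\|_2$ in absolute value.

In the other part, replace $e_\xi$ by its Taylor polynomial of degree $D$, and call the result $q$. For large $N$ we have $D\ge\max\{\ell,2eFR\}$, so this replacement costs at most $2^{-D}\sqrt M\|g_1\|_2$.

By (11), the two errors sum to at most $e^{-N}(\|g\|_\Omega+\eta)$ if $C_1$ is large enough. Together with (12), this proves the lemma. ∎

## B PROOFS FOR THE CURVATURE DENSITY

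### B.1 Proof of Lemma 4.3

Replace $u$ by $u+|y|$, which can only increase second differences. The domain of the Legendre transform $u^*$ now has nonempty interior and lies in the ball of radius $\Lambda+1$. For $t>0$, define

$$u_t(y)=t\log\int\exp\Big(\frac{\langle p,y\rangle-u^*(p)}t\Big)\,dp.$$

Let $\pi_{y,t}$ be the probability density proportional to the integrand. Then $\nabla u_t(y)$ is its mean and $t\nabla^2u_t(y)$ is its covariance. In particular, $|\nabla u_t|\le\Lambda+1$ and $0\preceq\nabla^2u_t\preceq(C/t)I$.

We claim that for a constant $c_1>0$,

$$h^{\mathsf T}\nabla^2u_t(y)h\le c_1t\quad\Longrightarrow\quad u(y+h)+u(y-h)-2u(y)\le2t.\tag{13}$$

The convex function $w(p)=u^*(p)-\langle p,y\rangle+u(y)$ is nonnegative and vanishes at a subgradient $p_0$ of $u$ at $y$. The set $K=\{w\le t\}$ is a convex body, and convexity gives

$$\{w\le jt\}\subset p_0+j(K-p_0)\qquad(j\ge1).\tag{14}$$

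Consequently $\int e^{-w/t}\le C|K|$, so $\pi_{y,t}\ge c/|K|$ on $K$.

Let $\omega$ be the length of the range of $\langle\cdot,h\rangle$ on $K$. Shrink $K$ by the factor $1/3$ toward a maximizer of this functional, and also toward a minimizer. Both copies have probability at least $c$, and the values of the functional on them are at least $\omega/3$ apart. Hence $h^{\mathsf T}\nabla^2u_t(y)h\ge c_1\omega^2/t$.

The hypothesis of (13) thus gives $\omega\le t$. By (14), $|\langle p-p_0,h\rangle|\le\max\{t,w(p)\}$ for all $p$. Therefore

$$u(y\pm h)-u(y)\mp\langle p_0,h\rangle=\sup_p\big(\pm\langle p-p_0,h\rangle-w(p)\big)\le t,$$

which proves (13).

Now let $t$ range over the powers of two in $[\delta_0/2,1]$. For a large constant $C_1$, set

$$U(y)=C_1\Big(|y|^2+\sum_tu_t(y)\Big),\qquad H=\nabla^2U.$$

The matrix bounds on $H$ follow at once. The map $\nabla U$ is injective and sends any unit ball into a ball of radius $C\log(1/\delta_0)$. A change of variables gives the bound on $\int\det H$.

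Finally, put $A=h^{\mathsf T}H(y)h$. If $A\le2$, take the largest $t$ in our range with $2t\le\delta_0+A$. Then $A\le4t$, so (13) applies provided $C_1\ge4/c_1$. The second difference is thus at most $\delta_0+A$.

If $A>2$, then $A\ge2C_1|h|^2$ implies $A\ge2\sqrt{C_1}|h|$. For $C_1\ge(\Lambda+1)^2$, the Lipschitz bound on $u$ shows that the second difference is at most $A$. ∎

### B.2 Proof of Lemma 4.4

Let $\theta=1/(30\Lambda d)$, and let $\mathcal T$ be the set of upper triangular matrices with $\|T-I\|\le\theta$. Let $\mathcal L$ be the compact set of matrices with $\|L\|,\|L^{-1}\|\le3\Lambda$. There is $c_0>0$ such that

$$L\in\mathcal L,\ \|L'-L\|\le c_0\quad\Longrightarrow\quad L'=OLT\ \text{ for some }O\in SO(d),\ T\in\mathcal T.\tag{15}$$

Indeed, take QR factorizations $L=O_1T_1$ and $L'=O_2T_2$ with positive diagonals, and set $O=O_2O_1^{-1}$ and $T=T_1^{-1}T_2$. Both are close to $I$, by continuity and compactness.

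For $\delta$ and $\kappa_1\le\dots\le\kappa_{d-1}$ as in Algorithm 1, put

$$q_\kappa(h)=\sum_i\kappa_ih_i^2,\qquad\Gamma=\Big\{(h,t):t\ge q_\kappa(h)-\delta,\ |(h,t)|\le\frac r{6\Lambda}\Big\}.$$

The templates are the sets $\Theta=L\mathcal T\Gamma$, where $L$ belongs to a fixed finite $c_0$-net in $\mathcal L$. The associated number is $b_j=\kappa_1\cdots\kappa_{d-1}/\delta$. Each of the $d$ dyadic parameters takes at most $C\log N$ values, so $J\le C\log^dN$.

**Proof of (i).** Let $x=(y,z)\in\Omega'$. Let $p$ be the difference of subgradients of $u$ and $v$ at $y$. Let $Z$ be an orthogonal matrix of eigenvectors of $H(y)$, ordered by increasing eigenvalue. Define

$$L_x(h,t)=(Zh,\ t+\langle p,Zh\rangle),\qquad G(h)=\varphi(y+Zh)-z-\langle p,Zh\rangle.$$

Then $L_x\in\mathcal L$, and $x+L_x(h,t)$ lies on or above the graph of $\varphi$ exactly when $t\ge G(h)$. The function $G$ is $4\Lambda$-Lipschitz. Lemma 4.3 and the subgradient inequalities for $u$ and $v$ give

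$$G(h)\le-3\delta+\delta_0+q_\kappa(h)/8\le-2\delta+q_\kappa(h)/8.\tag{16}$$

Let $T$ be a product of two elements of $\mathcal T$, so that $\|T-I\|\le3\theta$. Write $T(h,t)=(T'h+tv',\tau t)$. Conjugating $T'$ by $\operatorname{diag}(\sqrt{\kappa_i})$ multiplies its $(i,j)$ entry by $\sqrt{\kappa_i/\kappa_j}$, which is at most $1$ for $i\le j$. Since $T'$ is upper triangular, the conjugate is within $3\theta\sqrt d\le1$ of $I$ in Frobenius norm. Hence $q_\kappa(T'h)\le4q_\kappa(h)$.

For $(h,t)\in\Gamma$ we have $q_\kappa(h)\le t+\delta$ and $|t|\le t+2\delta$. By (16),

$$G(T'h+tv')-\tau t\le-2\delta+\frac{t+\delta}2-t+15\Lambda\theta|t|\le-\frac\delta2.$$

Also $|L_xT(h,t)|\le r$, so the point stays within $B(a,2r)$. Thus $x+L_x\mathcal T\mathcal T\Gamma\subset\Omega$.

Choose $L$ in the net with $\|L-L_x\|\le c_0$. By (15), $L=OL_xT_0$ with $T_0\in\mathcal T$. The motion $\gamma_x(\cdot)=x+O^{-1}(\cdot)$ therefore maps $\Theta$ into $\Omega$.

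**Proof of (ii).** For a small constant $c_2$, consider the curved slab

$$U=\{(h,t):|h_i|\le c_2/\kappa_i\text{ for all }i,\quad 0\le t-q_\kappa(h)\le c_2\delta\}.$$

Then $|LU|\ge c/b_j$ and $LU\subset B_R$.

For $\omega=(h_0,t_0)\in U$, define the shear $S_\omega(h,t)=(h,\ t+\langle\nabla q_\kappa(h_0),h\rangle)$. It satisfies $\|S_\omega-I\|\le2c_2\sqrt d$. Every $(h,t)\in U$ obeys

$$t-t_0-\langle\nabla q_\kappa(h_0),h-h_0\rangle\ge q_\kappa(h-h_0)-\delta.$$

Since $U$ has diameter at most $Cc_2$, this shows that $U-\omega\subset S_\omega\Gamma$.

For small $c_2$, (15) gives $LS_\omega=OLT$, and so $O^{-1}L(U-\omega)\subset\Theta$. Thus *any* point of $LU$ can be carried to the origin by a rigid motion that maps all of $LU$ into $\Theta$.

Let $K$ be the reproducing kernel, in $L^2(LU)$, of the space $W$ from Definition 4.1. Since $\int_{LU}K(x,x)\,dx\le N$, some $x_0\in LU$ has $K(x_0,x_0)\le N/|LU|$. For every $g\in\mathcal G$,

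$$\Big|g(x_0)-\int_{LU}K(x_0,x)g(x)\,dx\Big|\le\eta+\eta\sqrt{K(x_0,x_0)\,|LU|}\le2\sqrt N\eta.$$

Take a rigid motion $\gamma_0$ with $\gamma_0x_0=0$ and $\gamma_0LU\subset\Theta$, and apply this inequality to $g\circ\gamma_0$. The function $\chi_j=\overline{K(x_0,\gamma_0^{-1}\,\cdot)}$, extended by zero, has the required properties. ∎

## C PROOF OF LEMMA 4.5

### C.1 A Uniform Deviation Bound

We use an entropy estimate of Liu (2011, Eq. (21)), which rests on Guédon et al. (2008). Let $M_1,\dots,M_k$ be $m\times m$ matrices of operator norm at most $1$, with $m\ge k\ge3$. In the seminorm $\max_i|\operatorname{tr}(M_iZ)|$, the unit ball of the nuclear norm has a $t$-net whose cardinality has logarithm at most

$$Ct^{-2}\log^3m\,\log k.\tag{17}$$

**Lemma C.1.** *Let $\mathcal H$ be a class of measurable functions on a probability space, separable in the uniform norm, with $\mathbb E|h|^2\le1$ for all $h\in\mathcal H$. Give each point $x$ a label $j(x)\in\{1,\dots,J\}$ and an $m\times m$ matrix $M_x$ with $\|M_x\|\le1$. Suppose that for each $h\in\mathcal H$ there are vectors $v,v_1,\dots,v_J$ of norm at most $1$ with*

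$$|h(x)-K\langle M_xv,v_{j(x)}\rangle|\le1/k\qquad\text{for all }x.$$

*If $K\ge1$, $k\ge3$, $m\le k^{A}$ and $k\ge C(A)K^2J\log^6k$, then $k$ independent points satisfy, with probability at least $0.99$,*

$$\sup_{h\in\mathcal H}\Big|\frac1k\sum_i|h(x_i)|^2-\mathbb E|h|^2\Big|\le\frac14.$$

*Proof.* Constants in this proof may depend on $A$. Add $0$ to $\mathcal H$, and pad the matrices with zeros so that $m\ge k$.

Fix the points. Each $vv_j^*$ has nuclear norm at most $1$. Applying (17) to each label separately shows that, for $t\ge4/k$, the class has a $t$-net in the seminorm $\max_i|h(x_i)|$ whose cardinality has logarithm at most $CK^2Jt^{-2}\log^4k$.

Let $Y=\sup_hk^{-1}\sum_i|h(x_i)|^2$, and let $Z_h=\sum_i\varepsilon_i|h(x_i)|^2$ with independent random signs. If $h$ and $h'$ are at distance $t$, then $Z_h-Z_{h'}$ is subgaussian with parameter $2t\sqrt{kY}$, and its absolute value is at most $2tk\sqrt Y$. Dudley's entropy bound, truncated at $t=4/k$, gives

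$$\mathbb E_\varepsilon\sup_h|Z_h|\le C\sqrt Y+CK\sqrt{kYJ}\,\log^2k\int_{4/k}^{K+1}\frac{dt}t\le CK\sqrt{kYJ}\,\log^3k.$$

Let $\Delta$ be the expectation of the supremum in the statement. Since $\mathbb EY\le1+\Delta$, symmetrization yields

$$\Delta\le CK\sqrt{J/k}\,\log^3k\,\sqrt{1+\Delta}.$$

For large $C(A)$ this forces $\Delta\le1/400$. Markov's inequality completes the proof. ∎

### C.2 Proof of Part (i)

Use the probability space $(\Omega',\rho)$. Let $\mathcal H$ consist of all functions $g/\sqrt\rho$ such that $\|g\|_\Omega\le1$ and $g$ belongs to some $(N,N^{-d-8})$-thin class. This class is separable, because $C(\Omega)$ is separable and $\rho\ge1/S$.

For each such $g$, Lemma 4.2 gives a polynomial $q$ of degree at most $D$ with $\sup_\Omega|g-q|\le2N^{-4}$. In particular, $\|q\|_\Omega\le2$. Apply Lemma 4.4(ii) to $g\circ\gamma_x$ and divide by $\sqrt{\rho(x)}=\sqrt{b_j/S}$, where $j=j(x)$. For large $N$ we obtain

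$$\Big|\frac{g(x)}{\sqrt{\rho(x)}}-\Big\langle q\circ\gamma_x,\ \sqrt{S/b_j}\,\chi_j\Big\rangle_{\Theta_j}\Big|\le C\sqrt{NS}\,N^{-4}\le\frac1k.$$

We may replace $\chi_j$ by its projection onto the polynomials of degree at most $D$. On these polynomials, the map $M_x:q\mapsto q\circ\gamma_x$ is a contraction from $L^2(\Omega)$ to $L^2(\Theta_j)$, because $\gamma_x\Theta_j\subset\Omega$. In fixed orthonormal bases it is a matrix of size at most $N^C$, and it does not depend on the class.

Lemma C.1 therefore applies with $K=C\sqrt{NS}$, by (5) and the choice of $k$. With probability at least $0.99$, all the functions above satisfy

$$\big|\|g\|_X^2-\|g\|_{\Omega'}^2\big|\le\tfrac14.\tag{18}$$

It remains to bound $g$ on $\Omega\setminus\Omega'$. On a fixed convex body, Markov's inequality states that $\|\nabla q\|_\infty\le CD^2\|q\|_\infty$ (Wilhelmsen, 1974). Thus $|q|$ is at least half its maximum on a subset of volume at least $cD^{-2d}$. Applying this to the cones in $\Omega$ gives $\sup_\Omega|q|\le CD^d\|q\|_\Omega$. By (5) and the choice of $\delta_0$,

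$$\|g\|_{\Omega\setminus\Omega'}\le CD^d\sqrt{\delta_0}+2N^{-4}\le\tfrac12.$$

So (18) gives $\|g\|_X\le2$ in all cases, and $\|g\|_X\ge1/2$ when $\|g\|_\Omega=1$. For a member $g$ of a general $(N,\eta)$-thin class, divide the class by $\max\{\|g\|_\Omega,N^{d+8}\eta\}$. This proves (i).

### C.3 Proof of Part (ii)

Replacing $\nu$ by the probability measure proportional to $|a|^2\nu$, it suffices to prove

$$\|h\|_X\le2\|h\|_\Omega+6N^{-1/2}\|\alpha\|_\mu$$

for $h=\mathcal F\alpha$ and every isotropic prior $\mu$. Write $h=h_0+h_1$, where $h_0$ contains the frequencies with $|\xi|\le N^3$.

**Low frequencies.** Consider all such $h_0$ with $\|h_0\|_\Omega\le1$ and $\|\alpha\|_\mu\le\sqrt N$. Round the frequencies to a grid of mesh $N^{-4}$. This approximates $h_0/\sqrt\rho$ within $1/k$ by

$$\rho^{-1/2}\sum_\xi c_\xi e_\xi,\qquad\sum_\xi|c_\xi|\le\sqrt N,$$

where $\xi$ ranges over a fixed set of at most $N^C$ points.

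This has the form required by Lemma C.1, with $J=1$, $K=\sqrt{NS}$ and $M_x=b(x)^{-1/2}\operatorname{diag}(e_\xi(x))$. By homogeneity, with probability at least $0.99$, all $\mu$ and $\alpha$ satisfy

$$\|h_0\|_X\le2\|h_0\|_\Omega+2N^{-1/2}\|\alpha\|_\mu.\tag{19}$$

**High frequencies.** For $d\ge2$, the Fourier transform of the uniform measure on the unit sphere is at most $C|x|^{-1/2}$ in absolute value. So, for every isotropic prior, the kernel $K_1(x)=\int_{|\xi|>N^3}e_\xi(x)\,d\mu$ satisfies

$$|K_1(x)|\le K_*(x):=C(N^3|x|)^{-1/2}.$$

Moreover, $\iint_{\Omega\times\Omega}K_*(x-x')^2\le CN^{-3}$. Bounding the operator norm of $K_1$ by its Hilbert–Schmidt norm gives $\|h_1\|_\Omega^2\le\|\alpha\|_\mu^2/N$ for large $N$.

The sum $\sum_{i\ne j}w_iw_jK_*(x_i-x_j)^2$ has expectation at most $CN^{-3}$. It is therefore at most $N^{-2}$ with probability at least $0.99$, and this event does not involve $\mu$. Since $w_i\le S/k\le1/N$, on this event the matrix $(\sqrt{w_iw_j}\,K_1(x_i-x_j))$ has norm at most $2/N$. Hence $\|h_1\|_X^2\le2\|\alpha\|_\mu^2/N$.

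The two bounds on $h_1$, together with (19), prove (ii). The three events used in this appendix hold together with probability at least $0.97$. ∎

## D PROOFS OF THE MAIN RESULTS

### D.1 Proof of Theorem 3.1

Use Algorithm 1, and call a design good if it satisfies both conclusions of Lemma 4.5. Since $N\le Cn\log^dn$, its size is at most $Cn\log^{3d+6}n$.

Replacing $\mathcal K$ by its absolutely convex hull preserves invariance and all widths. Take $\psi$ from Lemma 4.1. Put $\mathcal G=\psi*\mathcal K$ and $\eta=N^{-d-9}\beta$, and let $W$ be the space from Definition 4.1, restricted to $\Omega$.

**The reconstruction space.** Let $\mathcal C\subset W$ be the closure of the set of elements within uniform distance $\eta$ of a member of $\mathcal G$. It is absolutely convex, and each of its elements is within $2\eta$ of a member of $\mathcal G$. On a good design, Lemma 4.5(i) and $\|1\|_X^2\le S$ give

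$$\tfrac12\|w\|_\Omega-3\beta/N\le\|w\|_X\le2\|w\|_\Omega+3\beta/N\qquad(w\in\mathcal C).\tag{20}$$

Let $W_0$ be the largest subspace contained in $\mathcal C$. Then $\mathcal C=W_0\oplus\mathcal C_1$, where $\mathcal C_1=\mathcal C\cap W_0^\perp$ is compact. By John's theorem there is a centered complex ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal C_1\subset\sqrt N\,\mathcal E$.

Let $V$ be spanned by $W_0$ and the principal semiaxes of $\mathcal E$ whose $L^2(\Omega)$ length is at least $\beta/\sqrt N$. Every $v\in V$ of norm $\beta/\sqrt N$ lies in $\mathcal C$. Thus (20) gives, for large $N$,

$$\|v\|_\Omega\le3\|v\|_X\qquad(v\in V).\tag{21}$$

In particular, (2) has a unique solution.

Given $f\in\mathcal K$, choose $w\in\mathcal C$ within uniform distance $\eta$ of $\psi*f$. Let $v$ be its orthogonal projection onto $V$. Then $w-v\in\sqrt N\,\mathcal E$ and $\|w-v\|_\Omega\le\beta$. Applying (20) to $(w-v)/\sqrt N$ gives $\|w-v\|_X\le3\beta$.

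By (21) and the projection property of least squares, $\|f^\star-v\|_\Omega\le3\|f+\zeta-v\|_X$. Since $\|f-\psi*f\|_\Omega\le C\beta$, we conclude that

$$\|f^\star-f\|_\Omega\le C\big(\beta+\|f-\psi*f\|_X+\|\zeta\|_X\big).\tag{22}$$

**Part (a).** Every fixed $h$ satisfies $\mathbb E\|h\|_X^2=\|h\|_{\Omega'}^2$. Conditioning on a good design increases this by a factor of at most $10/9$. Apply this to $f-\psi*f$ and to $\zeta$ in (22).

**Part (b).** Assume that $\sigma_n(\mathcal K)<\infty$. Put $h=f-\psi*f$ and $\beta_j=d_{2^jn}(\mathcal K)+4^{-j}\beta$.

Apply Lemma A.1 with $\ell=1$ to spaces that approximate $\mathcal K$ at these levels. We obtain radial filters $\phi_j$ with $\|\phi_j\|_2^2\le C2^jn$ and $\|f-\phi_j*f\|_{B_{R+2}}\le C\beta_j$. Convolutions commute, so $h_j=h-\phi_j*h$ satisfies $\|h_j\|_{B_{R+1}}\le C\beta_j$. On $\Omega$,

$$h=\phi_0*h+\sum_{j\ge0}\big(\phi_{j+1}*h_j-\phi_j*h_{j+1}\big).\tag{23}$$

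Indeed, the partial sums are the functions $\phi_j*h$, which converge to $h$ in $L^2(\Omega)$. The $j$th summand is continuous and bounded on $\Omega$ by $C\sqrt{2^jn}\,\beta_j$. The series therefore converges uniformly. As $h$ is continuous, (23) holds at every point of $\Omega$.

On $\Omega$, each convolution in (23) equals $\phi*u$, where $u$ is the relevant function cut off to $B_{R+1}$. Lemma 4.5(ii), with $d\nu=(2\pi)^{-d}d\xi$ and $a=\hat\phi$, gives

$$\|\phi*u\|_X\le\big(2+6\|\phi\|_2/\sqrt N\big)\|u\|_2.$$

Summing, and using $N\ge n$, we get

$$\|h\|_X\le C\beta+C\sum_j2^{j/2}\beta_j\le C\big(\beta+\sigma_n(\mathcal K)\big).$$

Now (22) proves (b). ∎

### D.2 Proof of Theorem 3.2

Since $s_{\mu,\Omega,\epsilon}\le n/2$, at most $n$ eigenvalues are at least $\epsilon$. Hence $\lambda_{n+1}<\epsilon$ and $\sum_{j>n}\lambda_j\le n\epsilon$.

Run the preceding proof for $\mathcal K=\{\mathcal F\alpha:\|\alpha\|_\mu\le1\}$ with $\beta=\sqrt\epsilon$. In Appendix A.2, take $W$ to be the span of the first $n$ eigenfunctions, so that

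$$\int\operatorname{dist}_{L^2(\Omega)}(e_\xi,W)^2\,d\mu=\sum_{j>n}\lambda_j.$$

By (9), (7), (6) and the isotropy of $\mu$,

$$\int(1-\hat\psi)^2\,d\mu\le2\int(1-\hat\phi)\,d\mu\le Cn\epsilon.$$

Lemma 4.5(ii), with $\nu=\mu$ and $a=1-\hat\psi$, now gives $\|f-\psi*f\|_X\le C\sqrt\epsilon$ for $f\in\mathcal K$. Use (22) with $\zeta=-f$, for which the least squares estimate is zero. By homogeneity,

$$\|\mathcal F\alpha\|_\Omega^2\le C\|\mathcal F\alpha\|_X^2+C\epsilon\|\alpha\|_\mu^2\qquad\text{for all }\alpha.\tag{24}$$

The minimizer in (3) satisfies

$$\|\mathcal F\alpha^\star-\tilde f\|_X^2+\epsilon\|\alpha^\star\|_\mu^2\le\|\zeta\|_X^2+\epsilon\|\alpha\|_\mu^2.$$

Applying (24) to $\alpha^\star-\alpha$ proves the theorem. ∎

### D.3 Proofs of Corollaries 3.1 and 3.2

Let $T=\mathcal F^*\mathcal F$ and $t_n=\sum_{j>n}\lambda_j$. Let $\Pi_Y$ be the orthogonal projection onto $\{\alpha:\mathcal F\alpha=0\text{ on }Y\}$. Then $\mathrm{IMSE}_\mu(Y)=\operatorname{tr}(\Pi_YT\Pi_Y)$. If $|Y|=n$, the range of $\Pi_Y$ has codimension at most $n$, so this trace is at least $t_n$.

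For any $\epsilon>t_n/n$ we have $s_{\mu,\Omega,\epsilon}\le2n$. Thus (24) holds on a good design of order $4n$, and it gives $\|\Pi_XT\Pi_X\|\le C\epsilon$. By the minimax principle, the $j$th eigenvalue of $\Pi_XT\Pi_X$ is also at most $\lambda_j$. Its trace is therefore at most $Cn\epsilon+t_n$. Letting $\epsilon\downarrow t_n/n$ proves Corollary 3.1.

For (4), we may assume that $\sigma_n(f)<\infty$. Apply Theorem 3.1(b) to the orbit of $f$ with $\zeta=-f$, and let $\beta$ decrease to the $n$-width of the orbit.

Finally, adding approximating spaces shows that $\sigma_{2n}(f-g)\le\sigma_n(f)+\sigma_n(g)$. Apply (4) at order $2n$ to $f-f^\star$, and compare the objective value of $f^\star$ with that of $f$:

$$\|f-f^\star\|_\Omega\le C\big(\|\zeta\|_X+\|f^\star-\tilde f\|_X+\sigma_n(f^\star)+\sigma_n(f)\big)\le C\big(\|\zeta\|_X+\sigma_n(f)+t\big).$$

This proves Corollary 3.2. ∎
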